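\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{One Inequality for Expressivity and Trainability:\\
A Short Proof That $2n/d$ Neurons Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can fit $n$ samples with far fewer than $n$ neurons. For 1-hidden-layer networks with input dimension $d$ and width $m\ge 2n/d$, Zhang, Zhang, Hong, Sun and Luo proved two results. First, zero loss is attained with hidden weights within distance $\epsilon$ of a mirrored initialization. Second, every KKT point of an associated constrained problem has loss $O(\epsilon^2)$. We prove both in about a page. The main observation is that doubling the outer weights and resetting the hidden weights cancel each other to first order. This yields one inequality, which replaces both the inverse function theorem and the original analysis of the boundary. It also gives a stronger conclusion: for small $\epsilon$, the loss at every KKT point is exactly zero.
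\end{abstract}

\section{Introduction}

A 1-hidden-layer network of width $m$ on $\R^d$ has $md$ hidden weights, so one expects a width of order $n/d$ to be enough for $n$ samples. Zhang et al.\ \cite{source} confirmed this for analytic activations in two senses. Their Theorem~1 concerns \emph{expressivity}: a small ball around the initial hidden weights contains a zero-loss solution, and no spurious stationary point with non-zero outer weights. Their Theorem~2 concerns \emph{trainability}: when training is suitably confined to this ball, all Karush--Kuhn--Tucker (KKT) points are nearly optimal, even those on its boundary.

The two theorems are proved by different methods, and the boundary analysis takes several pages. This suggests two questions:
\begin{center}
\textbf{(Q1)} \emph{Does one short argument give both expressivity and trainability?}

\textbf{(Q2)} \emph{Is the error at boundary KKT points real, or is it lost in the proof?}
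\end{center}
We answer both. Our contributions are the following.
\begin{itemize}
\item \textbf{A short proof of both theorems.} After a brief rank computation, a single Taylor expansion gives a descent inequality (Lemma~\ref{lem:descent}). The existence of a zero-loss solution and the KKT theorem each follow from it in a few lines. Beyond calculus and linear algebra, we use only that a non-zero analytic function vanishes on a null set.
\item \textbf{Every KKT point is an exact global minimizer.} For all small radii $\epsilon$, the bound $O(\epsilon^2)$ improves to $0$. No assumption is added, and the assumption of \cite{source} on the zeros of the activation is dropped.
\end{itemize}

\section{Background and Related Works}

\paragraph{Rank of the Jacobian.}
A stationary point at which the Jacobian has full row rank has zero loss \cite{soudry,xie}. In \cite{source}, full rank at initialization is obtained by placing the data on coordinate axes, splitting the Jacobian into blocks, and applying a rank result of Li, Ding and Sun \cite{li}. Madden and Thrampoulidis \cite{madden} give a clearer account of that argument. They also compute the exact generic rank by a Cauchy--Binet expansion, which covers more activations than we consider.

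The shortest earlier route that we know goes through linear independence. Neurons and their derivatives are independent functions because one term dominates their high-order Taylor coefficients; see \cite{luo} and \cite[Proposition~2]{llr}. Independent analytic functions then give a full-rank matrix at almost all sample points \cite{llr,unisolvent}. Our Lemma~\ref{lem:rank} uses this idea, and we claim no novelty for the idea or the statement. We only shorten the argument by testing the single configuration $w_j=je_1$, for which no separating direction has to be chosen.

\paragraph{Existence and KKT points.}
Bubeck et al.\ \cite{bubeck} memorize data using differences of nearby ReLU neurons. For smooth activations, \cite{source} applies the inverse function theorem at a point of zero output and rescales the outer weights, and \cite{madden} extends this to other models. We instead minimize the residual over a ball, as in the classical proof of that theorem \cite{spivak}, at a large output scale, as in \cite{chizat}.

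For the KKT theorem, we know of no proof other than the original. We keep two of its ingredients: the output vanishes at the initial hidden weights, and scaling up the outer weights preserves feasibility. What is new is their combination into one explicit feasible direction. The cancellation behind it is an approximate form of the identity that balances the layers of a homogeneous network \cite{du}. Table~\ref{table} compares the proofs.

\begin{table}[ht]
\centering\small
\caption{Tools used for each part of the result.}\label{table}
\begin{tabular}{llll}
\toprule
Work & Full rank & Zero loss is attained & KKT points\\
\midrule
\cite{source} & Block matrices and \cite{li} & Inverse function theorem & Three-output comparison; $O(\epsilon^2)$\\
\cite{madden} & Cauchy--Binet & Constant rank theorem & Not treated\\
Here & Dominant term, after \cite{luo,llr} & Lemma~\ref{lem:descent} & Lemma~\ref{lem:descent}; loss $0$\\
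\bottomrule
\end{tabular}
\end{table}

\section{Challenges at the Boundary}\label{sec:challenge}

Let $X\in\R^{n\times d}$ have rows $x_1^T,\dots,x_n^T$, and let $y\in\R^n$ be the labels. For hidden weights $w=(w_1,\dots,w_m)\in\R^{md}$ and outer weights $v\in\R^m$, the output, residual and loss are
\[
f=f(w;v)=\sum_{j=1}^m v_j\,\sigma(Xw_j)\in\R^n,\qquad r=f-y,\qquad \ell(w,v)=\tfrac12\|r\|^2,
\]
where $\sigma$ acts entry-wise. The Jacobian of $f$ in $w$ and the gradient of $\ell$ in $w$ are
\begin{equation}\label{eq:jac}
J=J(w;v)=G(w)D_v,\qquad \nabla_w\ell=J^Tr .
\end{equation}
Here $G(w)\in\R^{n\times md}$ has $i$-th row $\big(\sigma'(w_1^Tx_i)x_i^T,\dots,\sigma'(w_m^Tx_i)x_i^T\big)$, and $D_v$ is the diagonal matrix that repeats each $v_j$ exactly $d$ times.

If $J$ has rank $n$, then $\nabla_w\ell=0$ forces $r=0$. The difficulty is that $\nabla_w\ell$ need not vanish at a constrained minimizer on the boundary of a ball. The proof in \cite[Appendix~F]{source} takes a small gradient step out of the ball. It then compares the losses of three outputs: the old one, the new one, and a rescaled copy of the old one. This requires estimating a difference of Taylor remainders and bounding the residual by a constant.

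We avoid these estimates by testing first-order optimality along one direction that stays feasible. The gain and the error along this direction are both proportional to $\|r\|$, so no bound on the residual is needed. This is also why the loss comes out exactly zero.

\section{Main Results}

\subsection{Problem Settings and Preliminaries}

Vectors, including $w$, carry the Euclidean norm, and matrices carry the operator norm. We write $v_{\min}=\min_j|v_j|$ and $v_{\max}=\max_j|v_j|$.

\begin{assumption}\label{a1}
The width is $m=2k$ for an integer $k$ with $kd\ge n$.
\end{assumption}
\begin{assumption}\label{a2}
The activation $\sigma:\R\to\R$ is real analytic and not a polynomial. Equivalently, it is real analytic and $\sigma^{(p)}(0)\ne0$ for infinitely many $p$.
\end{assumption}
\begin{assumption}\label{a3}
The inputs $x_1,\dots,x_n$ are independent, and each has a density on $\R^d$.
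\end{assumption}

These are the assumptions of \cite{source}, with ``continuous distribution'' understood as in the proofs there. That paper also requires $\sigma$ to vanish only at $0$, which we never use, and to be Lipschitz, which we use only for large radii.

In the \emph{mirrored initialization}, $w^0_1,\dots,w^0_k$ are i.i.d.\ $N(0,I_d/d)$, independent of the inputs, and $w^0_{j+k}=w^0_j$. The initial outer weights play no role below. Let $B_\epsilon=\{w:\|w-w^0\|\le\epsilon\}$. We call $v$ \emph{paired} if $v=(a,-a)$ for some $a\in\R^k$. At $w^0$ the neurons then cancel in pairs:
\begin{equation}\label{eq:zero}
f(w^0;v)=0\qquad\text{for every paired } v .
\end{equation}
We use one external result.

\begin{fact}[see \cite{mityagin}]
If a real analytic function on $\R^N$ is not identically zero, then its zero set has Lebesgue measure zero.
\end{fact}

\subsection{Expressivity Analysis}

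\begin{theorem}[cf.\ {\cite[Theorem 1]{source}}]\label{thm1}
Under Assumptions \ref{a1}--\ref{a3}, with probability one over $(X,w^0)$ there is an $\epsilon_0>0$ such that the following hold for all $y\in\R^n$ and all $0<\epsilon\le\epsilon_0$.
\begin{itemize}
\item[(i)] There are $w\in B_\epsilon$ and an entry-wise non-zero $v$ with $f(w;v)=y$.
\item[(ii)] Every stationary point $(w,v)$ of $\ell$ with $w\in B_\epsilon$ and $v$ entry-wise non-zero has zero loss.
\end{itemize}
\end{theorem}

\paragraph{Remark 1.}
As in \cite[Remark 2]{source}, the radius $\epsilon_0$ depends on the smallest singular value of the initial Jacobian. It is defined in \eqref{eq:eps0} and does not depend on the labels.

\begin{proof}[Proof sketch]
The matrix $G(w)$ has rank $n$ near $w^0$, which gives (ii). For (i), fix large paired outer weights and minimize $\ell$ over $B_\epsilon$. The descent inequality forces the minimum to be zero. The full proof is in Appendix~\ref{app:1}.
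\end{proof}

\subsection{Trainability Analysis}

Fix $\epsilon>0$, $\zeta>0$ and $1\le\kappa<\infty$. The constrained problem of \cite{source} is
\begin{equation}\label{eq:P}
\min_{\theta=(w,a)}\ \tilde\ell(\theta):=\ell\big(w,(a,-a)\big)
\quad\text{s.t.}\quad w\in B_\epsilon,\quad a_j\ge\zeta,\quad a_j/a_{j'}\le\kappa\quad(1\le j,j'\le k).
\end{equation}
Its feasible set is convex, so every KKT point $\theta$ satisfies
\begin{equation}\label{eq:VI}
\ip{\nabla\tilde\ell(\theta)}{\theta'-\theta}\ge0\qquad\text{for all feasible }\theta'.
\end{equation}
Indeed, $-\nabla\tilde\ell(\theta)$ is a non-negative combination of gradients of active constraints $c\le0$. Each such $c$ is zero at $\theta$ and non-positive on the segment to $\theta'$, so $\ip{\nabla c(\theta)}{\theta'-\theta}\le0$.

\begin{theorem}[strengthening {\cite[Theorem 2]{source}}]\label{thm2}
Under Assumptions \ref{a1}--\ref{a3}, with probability one the following hold for all $y,\epsilon,\zeta,\kappa$ and every KKT point $\theta$ of \eqref{eq:P}, where $\epsilon_0$ is the radius \eqref{eq:eps0} from Theorem~\ref{thm1}.
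\begin{itemize}
\item[(i)] If $\epsilon\le\epsilon_0/\kappa$, then $\tilde\ell(\theta)=0$.
\item[(ii)] If $\sigma$ is $L$-Lipschitz, then, whatever the value of $\epsilon$,
\[
\tilde\ell(\theta)\le\tfrac12\big(\kappa\|y\|/\epsilon_0+\zeta L\sqrt m\,\|X\|\big)^2\epsilon^2 .
\]
\end{itemize}
\end{theorem}

\paragraph{Remark 2.}
Part (i) already gives the bound $O(\epsilon^2)$ as $\epsilon\to0$. Part (ii) extends that bound to every radius. Its constant depends on the data, the initialization, $\zeta$ and $\kappa$, as does the one in \cite{source}.

\paragraph{Remark 3.}
KKT points exist. The proof of Theorem~\ref{thm1}(i) gives a zero-loss solution with $a=t\one$ for every large $t$, and this is feasible once $t\ge\zeta$.

\begin{proof}[Proof sketch]
Doubling $v$ changes the output by $f$. By \eqref{eq:zero}, moving $w$ back to $w^0$ changes it by $-f$. The sum of these two directions therefore changes the loss at a rate of only $O(\epsilon^2v_{\max}\|r\|)$. From $w^0$ there is room for a step of length $\epsilon$ along $-\nabla_w\ell$, which gains at least a constant times $\epsilon v_{\min}\|r\|$. For small $\epsilon$ the gain is larger, unless $r=0$. The full proof is in Appendix~\ref{app:2}.
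\end{proof}

\section{Conclusion}

Near a mirrored initialization, expressivity and trainability at width $2n/d$ follow from one descent inequality, and a small enough ball creates no spurious KKT points. Two questions are not addressed here. We give no lower bound on $\epsilon_0$ in terms of $n$ and $d$, which would need quantitative assumptions on the data. We also do not analyze the convergence of projected gradient methods on \eqref{eq:P}.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm1}}\label{app:1}

\subsection{Full Rank at Initialization}

\begin{lemma}\label{lem:rank}
With probability one, $G(w^0)$ has rank $n$.
\end{lemma}

\begin{proof}
Let $H$ consist of the first $kd$ columns of $G(w)$. Its rows are $\phi(x_1),\dots,\phi(x_n)$, where $\phi(x)=\big(\sigma'(w_j^Tx)\,x\big)_{j\le k}\in\R^{kd}$. The function $\det(HH^T)$ is analytic in $(w_1,\dots,w_k,X)$, and these variables have a joint density at initialization. By the Fact, it suffices to find one point at which $H$ has rank $n$. We take $w_j=je_1$, with $e_1$ the first basis vector. Since $kd\ge n$, it is enough to show that the vectors $\phi(x)$, $x\in\R^d$, span $\R^{kd}$.

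Suppose $(b_1,\dots,b_k)\in(\R^d)^k$ is orthogonal to all of them. Evaluating at $tx$ and dividing by $t$ gives $\sum_j\sigma'(jt\,e_1^Tx)\,b_j^Tx=0$ for $t\neq0$, and by continuity for all $t$. Differentiating $p$ times at $t=0$,
\[
\sigma^{(p+1)}(0)\,(e_1^Tx)^p\,\Big(\sum_{j=1}^k j^p\,b_j\Big)^Tx=0\qquad\text{for all }x\in\R^d .
\]
By Assumption~\ref{a2}, $\sum_jj^pb_j=0$ for infinitely many $p$. If $b_q$ were the last non-zero block, dividing by $q^p$ and letting $p\to\infty$ would give $b_q=0$. Hence all $b_j$ vanish.
\end{proof}

From now on we fix $(X,w^0)$ in this event, and the argument is deterministic. Let $2s>0$ be the $n$-th singular value of $G(w^0)$. Let $C>0$ be a Lipschitz constant of the smooth map $G$ on the ball $B_1$, and set
\begin{equation}\label{eq:eps0}
\epsilon_0=\min\{1,\ s/C\}.
\end{equation}
For $w\in B_{\epsilon_0}$ we have $\|G(w)-G(w^0)\|\le s$. So, by \eqref{eq:jac}, for every $v$,
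\begin{equation}\label{eq:grad}
\|\nabla_w\ell\|\ge v_{\min}\|G(w)^Tr\|\ge s\,v_{\min}\|r\| .
\end{equation}
This proves Theorem~\ref{thm1}(ii).

\subsection{The Descent Inequality}

\begin{lemma}\label{lem:descent}
Let $\kappa\ge1$, $0<\epsilon\le\epsilon_0/\kappa$ and $w\in B_\epsilon$. Let $v$ be paired with $v_{\max}\le\kappa v_{\min}$. Then there is a $w'\in B_\epsilon$ such that, at the point $(w,v)$,
\begin{equation}\label{eq:key}
\ip{\nabla_w\ell}{w'-w}+\ip{r}{f}\ \le\ -\tfrac12\,s\epsilon\,v_{\min}\|r\| .
\end{equation}
\end{lemma}

\begin{proof}
The Jacobian $J(\cdot\,;v)$ is $Cv_{\max}$-Lipschitz on $B_\epsilon$, and $C\kappa\epsilon\le s$. Expanding $0=f(w^0;v)$ around $w$ therefore gives
\[
\|f+J(w^0-w)\|\le\tfrac12Cv_{\max}\epsilon^2\le\tfrac12s\epsilon\,v_{\min},
\]
where $J$ is the matrix $J(w;v)$. Put $g=\nabla_w\ell=J^Tr$ and $w'=w^0-\epsilon g/\|g\|$, with $w'=w^0$ if $g=0$. By \eqref{eq:grad}, the left side of \eqref{eq:key} is
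\[
-\epsilon\|g\|+\ip{r}{f+J(w^0-w)}\ \le\ -s\epsilon\,v_{\min}\|r\|+\tfrac12s\epsilon\,v_{\min}\|r\|. \qedhere
\]
\end{proof}

\subsection{Existence of a Zero-Loss Solution}

Take $v=(t\one,-t\one)$ with $t>2\|y\|/(s\epsilon)$, and let $w$ minimize $\ell(\cdot,v)$ over the compact convex set $B_\epsilon$. Apply Lemma~\ref{lem:descent} with $\kappa=1$. The first term of \eqref{eq:key} is non-negative by minimality. The second is $\|r\|^2+\ip{r}{y}\ge-\|y\|\|r\|$. Hence $(\tfrac12s\epsilon t-\|y\|)\|r\|\le0$, so $r=0$. This proves Theorem~\ref{thm1}(i). \qed

\section{Proof of Theorem \ref{thm2}}\label{app:2}

Let $\theta=(w,a)$ be a KKT point, and let $v=(a,-a)$.

\paragraph{Part (i).}
Take $w'$ from Lemma~\ref{lem:descent}. The point $\theta'=(w',2a)$ is feasible. Since $f$ is linear in $a$, we have $\ip{\nabla_a\tilde\ell}{a}=\ip{r}{f}$. By \eqref{eq:VI} and \eqref{eq:key},
\[
0\le\ip{\nabla\tilde\ell(\theta)}{\theta'-\theta}=\ip{\nabla_w\ell}{w'-w}+\ip{r}{f}\le-\tfrac12s\epsilon\zeta\|r\| ,
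\]
so $r=0$.

\paragraph{Part (ii).}
By (i) we may assume $\epsilon>\epsilon_0/\kappa$, so that $\|y\|\le\kappa\|y\|\epsilon/\epsilon_0$. The loss is convex in $a$, so \eqref{eq:VI} with $\theta'=(w,\zeta\one)$ gives $\tilde\ell(w,a)\le\tilde\ell(w,\zeta\one)$. By \eqref{eq:zero} and the Cauchy--Schwarz inequality,
\[
\|r\|\le\|y\|+\zeta\sum_{j=1}^m\|\sigma(Xw_j)-\sigma(Xw_j^0)\|
\le\big(\kappa\|y\|/\epsilon_0+\zeta L\sqrt m\,\|X\|\big)\,\epsilon .
\]
Since $\tilde\ell(\theta)=\frac12\|r\|^2$, the bound follows. \qed

\end{document}
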